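\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Minimizing the Worst-Case Channel-Aware Age of Information over Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Channel-Aware Age of Information (CA-AoI) of a sensor counts the transmission opportunities it has missed since its last update. We study the weighted sum of CA-AoIs when the scheduler sees the current ON/OFF channel states, and the channel sequence is arbitrary but does not react to the scheduler.

For any number of sensors and any positive weights $w_i$, we show that the minimax cost is $\sum_{i<j}\sqrt{w_iw_j}+O(\sum_i w_i)$. The first term is a lower bound even for channels that are always ON. Arbitrary fading therefore adds at most a constant number of slots to the weighted mean age. If the ON sets are restricted to a given family, a convex program gives the minimax cost up to a relative error of the order of the largest share allotted to a sensor. The upper bounds come from an explicit randomized policy that uses no channel statistics. For deterministic policies on unrestricted channels, the minimax cost is exactly $\sum_{i<j}\max(w_i,w_j)$, which can be larger by a factor linear in the number of sensors.
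\end{abstract}

\section{Introduction}

Sensors that share a wireless link must take turns, and a monitoring station has fresh information when those turns are evenly spaced. Fading disturbs the spacing, since a sensor may be unreachable when its turn comes. Dedhia and Moharir \cite{DM} introduced the \emph{Channel-Aware Age of Information} (CA-AoI) to measure the part of the staleness for which the scheduler is responsible. It advances only when a sensor's channel is ON and the sensor is passed over.

Their analysis assumes channels that are independent across sensors and slots. The metric makes sense far more generally. The classical Age of Information (AoI) becomes infinite if a channel stays OFF, whereas CA-AoI can be kept finite on every channel sequence. One can therefore ask for the smallest CA-AoI that can be guaranteed without a model of the channel.

Two simple observations place the answer within a factor of two. A sensor served independently in a fraction $\Delta$ of its ON slots has mean CA-AoI about $1/\Delta$. A sensor served periodically at the same rate has mean CA-AoI about $1/(2\Delta)$, and no spacing does better. The difficulty is that each sensor runs on its own clock, which the channel can stop. Sensors that are about to be due can be switched OFF one at a time and then switched ON together.

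We show that a randomized scheduler with channel state information (CSI) nevertheless attains the periodic value, up to a constant number of slots in weighted mean. The constant does not depend on the weights, the number of sensors or the horizon.

\subsection{Our Contributions}

Throughout, the channel sequence is independent of the scheduler's random choices.
\begin{itemize}
\item[--] For unrestricted channels with CSI, we find the minimax cost up to $O(\sum_iw_i)$. For a given family of possible ON sets, we find it up to a factor $1+O(\kappa)$, where $\kappa$ is at most the largest share of a sensor (Theorems \ref{th:lower} and \ref{th:main}). The order of this error is sharp (Theorem \ref{th:sharp}).
\item[--] We find the exact minimax cost of deterministic policies on unrestricted channels (Theorem \ref{th:det}). With $n$ sensors, all of them can lose a factor $\Omega(n)$. This includes the Whittle index policy with CSI of \cite{DM}.
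\item[--] We give an online rule that realizes any prescribed scheduling probabilities exactly, with nearly periodic service when those probabilities are small (Theorem \ref{th:window}). This is the main technical result.
\item[--] For partial CSI, when the unobserved channels give no feedback, we show that observing a sensor's channel halves its weight in the leading term of the minimax cost (Theorem \ref{th:partial}).
\end{itemize}

\subsection{Related Work}

The work in \cite{DM} gives lower bounds, index policies and stationary randomized policies for CA-AoI. For classical AoI, constant-factor guarantees on stochastic channels appear in \cite{Kadota}, whose counting argument underlies our Theorem \ref{th:lower}. Competitive ratios on adversarial channels are studied in \cite{BBS} and, with CSI, in \cite{MBS}.

The closest work to Theorem \ref{th:window} is on \emph{online correlated selection} \cite{FHTZ}. There, one element is selected in each round according to given masses. Gao et al.\ \cite{Gao} bound the probability that an element of total mass $y$ has never been selected by $\exp(-y-y^2/2-cy^3)$, with $c\approx0.179$. Blanc and Charikar \cite{BC} treat windows of consecutive rounds and identify $(1-y)^+$ as the ideal bound. They also handle unions of windows, which we do not. Huang et al.\ \cite{HPYZ} use exponential clocks driven by ages.

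For windows that start at the first round, small masses can be rounded almost without loss \cite{CW,BSVW}. Cohen and Wajc \cite{CW} show that masses $1/d$ force an error $\Omega(1/\sqrt d)$ at $y=1$. An error of that size for every window length would add $\sqrt d$ slots to the mean age. Our additive constant requires the error to decay away from $y=1$, so that its integral is $O(1/d)$. We know of no earlier rule with this property.

The idea of keeping a fixed distribution invariant under every input comes from online discrepancy, notably the fixed point walk of Liu, Sah and Sawhney \cite{LSS}. Our map is modeled on the multivariate time change of point processes \cite{Meyer}. For equal masses it reduces to a rearrangement of the spacings in R\'enyi's representation of order statistics \cite{Renyi}.

\section{Setting}

\subsection{Communication and Channel Model}

There are $n$ sensors with weights $w_i>0$. In slot $t=1,2,\dots$, the sensors whose channels are ON form a set $S(t)$. The scheduler picks at most one sensor, and the update succeeds if that sensor lies in $S(t)$.

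The sets $S(t)$ belong to a known family $\cS$. We assume that $\emptyset\in\cS$ and that every sensor belongs to some member of $\cS$. The channels are \emph{unrestricted} if $\cS$ contains all sets. The sequence $(S(t))$ is otherwise arbitrary and is fixed in advance. By conditioning, our upper bounds also hold for any random sequence that is independent of the scheduler's randomness.

\subsection{Channel State Information (CSI) Models}

Policies are causal and may be randomized.
\begin{itemize}
\item[--] \emph{System with CSI}: the scheduler sees $S(t)$ before acting in slot $t$. This is the default.
\item[--] \emph{System with partial CSI}: the scheduler sees the channels of a nonempty set $n^+$ of sensors. It learns nothing about the channels of the remaining set $n^-$, not even through acknowledgments.
\end{itemize}

\subsection{Metric and Objective}

The CA-AoI starts at $X_i(1)=0$ and evolves as in \cite{DM}:
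\[
X_i(t+1)=\begin{cases}
0,& i\in S(t)\text{ and $i$ is scheduled},\\
X_i(t)+1,& i\in S(t)\text{ and $i$ is not scheduled},\\
X_i(t),& i\notin S(t).
\end{cases}
\]
The worst-case cost of a policy $\pi$ and the minimax cost are
\[
R^\pi=\sup_{(S(t))}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i w_i\,\E_\pi X_i(t),
\qquad R^*=\inf_\pi R^\pi .
\]
Any finite channel sequence can be continued with empty sets, which freezes all ages. Hence
\begin{equation}\label{eq:freeze}
R^\pi=\sup_{(S(t))}\ \sup_t\ \sum_i w_i\,\E_\pi X_i(t).
\end{equation}

\section{Main Results and Discussion}

Proofs are in the Appendix. The letters $C,C_0,C_1,\dots$ denote absolute constants, which we have not optimized.

\subsection{Universal Lower Bounds}

\begin{definition}[Optimal shares]
Let $\vec\Delta$ be the minimizer in the convex program
\[
\LL=\min\Big\{\sum_i\frac{w_i}{2\Delta_i}\ :\ \Delta_i>0,\ \ \sum_{i\in S}\Delta_i\le1\ \ \forall S\in\cS\Big\},
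\]
and let $\kappa=\max_{S\in\cS}\sum_{i\in S}\Delta_i^2$.
\end{definition}

Some constraint is tight at the optimum, so $1/n\le\kappa\le\max_i\Delta_i$. For unrestricted channels,
\begin{equation}\label{eq:unres}
\Delta_i=\frac{\sqrt{w_i}}{\sum_j\sqrt{w_j}},\qquad
\LL=\frac12\Big(\sum_i\sqrt{w_i}\Big)^2,\qquad
\kappa\LL=\frac12\sum_iw_i .
\end{equation}

\begin{theorem}\label{th:lower}
For a system with CSI and any family $\cS$,
\[
R^*\ \ge\ \LL-\frac12\sum_iw_i\ \ge\ (1-\kappa)\LL .
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, uses ON sets that are i.i.d.\ over time.

\subsection{Deterministic Scheduling Policies}

The Whittle index policy with CSI in \cite{DM} needs no channel statistics, so it is a natural candidate here. The next result covers it, and the greedy policy, under any deterministic tie-breaking.

\begin{theorem}\label{th:det}
For a system with CSI and unrestricted channels,
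\[
\min_{\pi\ \mathrm{deterministic}}R^\pi=\sum_{i<j}\max(w_i,w_j).
\]
The minimum is attained by scheduling the least recently served ON sensor.
\end{theorem}

Thus a deterministic policy gains nothing in the worst case from knowing the weights. See Appendix \ref{app:det}.

\subsection{Randomized Scheduling Policies}

We first solve a more general problem. In each slot a probability vector $x(t)$ on a fixed finite set is revealed, and one element must be chosen. We call $x_j(t)$ the \emph{mass} of $j$. We would like each element to be chosen once per unit of mass.

Fix a slot. Let $I=\{j:x_j>0\}$ and write $x(A)=\sum_{j\in A}x_j$.

\begin{definition}[Elimination]\label{def:elim}
Given $v\in(0,1)^I$, give each $j\in I$ the budget $-\ln v_j$, and start with $A=I$ at time $0$. While $|A|\ge2$, each $j\in A$ spends its budget at rate $1-x_j/x(A)$. If the budget of $j$ runs out at time $r$, remove $j$ from $A$ and set $u_j=e^{-r}$. The last element is the winner $J$, and $-\ln u_J$ is its unspent budget.
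\end{definition}

Apart from ties, elimination is the inverse of the map $v=\Phi(J,u)$ given by
\begin{gather*}
M(z)=x_J+\sum_{j\ne J}x_j\one\{u_j<z\},\\
v_j=\exp\Big(-\int_{u_j}^1\Big(1-\frac{x_j}{M(z)}\Big)\frac{dz}z\Big)\quad(j\ne J),\qquad
v_J=u_J\exp\Big(-\int_0^1\Big(1-\frac{x_J}{M(z)}\Big)\frac{dz}z\Big).
\end{gather*}

\begin{algorithm}[h]
\caption{The elimination rule}\label{alg}
Give each element $j$ an independent timer $V_j$, uniform on $(0,1)$\;
\For{$t=1,2,\dots$}{
Read $x=x(t)$ and let $I$ be its support\;
Run elimination on $V_I$ to obtain $(J,U)$, and choose $J$\;
Set $V_I\leftarrow\one-\Phi(J,\one-U)$, leaving the other timers unchanged\;
}
\end{algorithm}

A slot takes $O(|I|^2)$ real operations, counting logarithms and exponentials. The intuition is as follows. With small masses $M(z)\approx z$, so the timer of a loser moves from about $U_j+x_j(1-U_j)$ to about $U_j-x_jU_j$. It therefore falls by about $x_j$, while the winner's timer jumps from near $0$ to near $1$. We prove that the timers remain exactly independent and uniform. No sequence fixed in advance can then collect the elements that are nearly due.

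\begin{theorem}\label{th:window}
Let $x(1),x(2),\dots$ be a fixed sequence of probability vectors with $\sum_jx_j(t)^2\le\sigma^2$ for all $t$. Algorithm \ref{alg} chooses $i$ in slot $t$ with probability exactly $x_i(t)$. For every element $i$ and every finite interval $W$ of slots, with $y=\sum_{t\in W}x_i(t)$,
\begin{equation}\label{eq:window}
0\ \le\ \PP(i\text{ is not chosen in }W)-(1-y)^+\ \le\ \frac{C_0\,\sigma^4}{(\sigma+|1-y|)^3}.
\end{equation}
\end{theorem}

The error bound is of order $\sigma$ at $y=1$, but its integral over $y$ is only of order $\sigma^2$. The proof is in Appendix \ref{app:window}.

\subsubsection{System with CSI}

Define the policy $\pi^+$ by running Algorithm \ref{alg} on the $n$ sensors and $n$ dummy elements. Sensor $i$ has mass $\Delta_i$ when it is ON and mass $0$ otherwise. The dummies share the remaining mass equally, and the slot is idle if a dummy wins. Our main result is the following.

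\begin{theorem}\label{th:main}
For a system with CSI, every channel sequence from $\cS$, every sensor $i$ and every slot $t$,
\[
\E_{\pi^+}X_i(t)\le\frac{1+C\kappa}{2\Delta_i}.
\]
Consequently $(1-\kappa)\LL\le R^*\le R^{\pi^+}\le(1+C\kappa)\LL$. For unrestricted channels and arbitrary weights,
\[
\sum_{i<j}\sqrt{w_iw_j}\ \le\ R^*\ \le\ R^{\pi^+}\ \le\ \sum_{i<j}\sqrt{w_iw_j}+C\sum_iw_i .
\]
\end{theorem}

See Appendix \ref{app:main}. Since the lower bound uses i.i.d.\ ON sets, channel memory and nonstationarity raise the minimax cost by only $O(\kappa\LL)$.

For comparison on unrestricted channels, independent scheduling with the probabilities (\ref{eq:unres}), as in \cite{DM}, has worst-case cost $2\sum_{i<j}\sqrt{w_iw_j}$. If $w_1=1$ and all other weights equal $n^{-2}$, then $\pi^+$ has cost $O(1)$, while every deterministic policy has worst-case cost at least $n-1$.

For unit weights and unrestricted channels, Theorem \ref{th:det} shows that the bound of Theorem \ref{th:lower} is exact. For other families it can fall short by a constant per sensor.

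\begin{theorem}\label{th:sharp}
Consider a system with CSI, $n=2d$ and unit weights, where $\cS$ consists of the sets of size at most $d$. Then $\kappa\LL=n/2$, and there is an absolute $c_0>0$ such that, for all sufficiently large even $d$,
\[
R^*\ge\LL-\frac n2+c_0n .
\]
\end{theorem}

So the gap of order $\kappa\LL$ in Theorem \ref{th:main} is unavoidable. See Appendix \ref{app:sharp}.

\subsubsection{System with partial CSI}

Let $B^-=\sum_{i\in n^-}\sqrt{w_i}$, $B^+=\sum_{i\in n^+}\sqrt{w_i/2}$ and $B=B^-+B^+$.

\begin{theorem}\label{th:partial}
For unrestricted channels and partial CSI, with no feedback from $n^-$,
\[
B^2-\sum_iw_i\ \le\ R^*\ \le\ B^2+C\,\frac{B}{B^+}\sum_{i\in n^+}w_i .
\]
In particular, $R^*=B^2\big(1+O(\max_i\sqrt{w_i}/B)\big)$.
\end{theorem}

The absence of feedback is used only for the lower bound. See Appendix \ref{app:partial}.

\section{Discussion: AoI vs CA-AoI}

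Both metrics are determined by the windows in which a sensor receives no service. AoI measures such a window in slots, and CA-AoI measures it in ON slots. Under any policy, even one that knows the future, a window with $y$ expected deliveries is empty with probability at least $(1-y)^+$. Among all policies with the same delivery probabilities, Algorithm \ref{alg} therefore minimizes every tail probability of both ages, up to the error in (\ref{eq:window}).

The metrics differ in who controls $y$. For AoI, the channel can make $y$ zero on a window of any length. For CA-AoI, the scheduler can assign mass $k\Delta_i$ to every window of $k$ ON slots. This is why CA-AoI has a finite minimax value, and why fixed shares attain it to leading order when $\kappa$ is small.

\section{Conclusions}

With CSI and channels that do not react to the scheduler, we determined the minimax CA-AoI on unrestricted channels up to a constant per unit weight. For a general family of ON sets we determined it up to a factor $1+O(\kappa)$. A policy that keeps independent uniform timers attains these bounds, and deterministic policies in general cannot. The constants from our proof are large, and we have not evaluated the policy numerically. We also have not treated partial CSI with acknowledgments.

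\appendix

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

The constraints of the convex program are linear. So there are multipliers $\mu_S\ge0$, supported on tight constraints, with
\[
\frac{w_i}{2\Delta_i^2}=\sum_{S\ni i}\mu_S .
\]
Multiplying by $\Delta_i$ and summing gives $\sum_S\mu_S=\LL$. Multiplying by $\Delta_i^2$ and summing gives $\frac12\sum_iw_i\le\kappa\LL$, which is the second inequality.

Draw the sets $S(t)$ independently, with $\PP(S(t)=S)=\mu_S/\LL$. Sensor $i$ is then ON with probability $p_i=w_i/(2\Delta_i^2\LL)$. Suppose it has $N_i$ ON slots and $D_i$ deliveries up to slot $T$. Read along its ON slots, $X_i$ consists of at most $D_i+1$ runs of the form $0,1,2,\dots$, with total length $N_i$. By convexity,
\begin{equation}\label{eq:runs}
\sum_{t\le T}X_i(t)\one\{i\in S(t)\}\ \ge\ \frac{N_i^2}{2(D_i+1)}-\frac{N_i}2 .
\end{equation}
The set $S(t)$ is independent of $X_i(t)$, and $(a,b)\mapsto a^2/b$ is convex. Taking expectations gives
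\[
\frac1T\sum_{t\le T}\E X_i(t)\ge\frac{p_iT}{2(\E D_i+1)}-\frac12 .
\]
Since $\sum_i(\E D_i+1)\le T+n$, Cauchy--Schwarz and (\ref{eq:freeze}) give
\[
R^\pi\ge\frac{T}{2(T+n)}\Big(\sum_i\sqrt{w_ip_i}\Big)^2-\frac12\sum_iw_i .
\]
Here $\sum_i\sqrt{w_ip_i}=\sqrt{2\LL}$. Let $T\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:det}}\label{app:det}

\emph{Upper bound.} Keep the sensors in a list, serve the first ON sensor, and move it to the back. Whenever $X_i$ increases, a sensor moves from ahead of $i$ to behind $i$. The number of sensors behind $i$ decreases only when $i$ is served. So $X_i$ never exceeds that number, and each pair contributes at most $\max(w_i,w_j)$ to the cost.

\emph{Lower bound.} Let $\pi$ be deterministic with $R^\pi<\infty$. By (\ref{eq:freeze}), $X_j\le R^\pi/w_j$ after every finite channel sequence.

We claim that, for distinct sensors $i,j_1,\dots,j_k$, every finite sequence can be extended to end with $X_i\ge k$, switching ON only these sensors. This is trivial for $k=0$. For $k\ge1$, first reach $X_i\ge k-1$ using only $i,j_1,\dots,j_{k-1}$. Then append the set $\{i,j_k\}$. If $i$ is not served, we are done. Otherwise $X_{j_k}$ increases, and we repeat. Since $X_{j_k}$ is bounded and changes in no other slot, the repetition ends.

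Order the weights as $w_1\ge\dots\ge w_n$. For $i=1,2,\dots,n$ in turn, use the sensors $i,\dots,n$ to reach $X_i\ge n-i$. The final cost is at least $\sum_i(n-i)w_i=\sum_{i<j}\max(w_i,w_j)$. \qed

\subsection{Proof of Theorem \ref{th:window}}\label{app:window}

We first prove that the timers stay uniform. We then bound the probability that a timer crosses a moving threshold in one slot, and sum this bound along suitable thresholds. No independence between slots is needed.

\begin{lemma}\label{lem:inv}
Up to null sets, $\Phi$ is a bijection from $I\times(0,1)^I$ to $(0,1)^I$, and elimination is its inverse. If $J$ has law $x$ and $U$ is an independent uniform vector, then $\Phi(J,U)$ is uniform.
\end{lemma}

\begin{proof}
Put $m=|I|$, $r_j=-\ln u_j$ and $s_j=-\ln v_j$. List the elements other than $J$ as $j_1,\dots,j_{m-1}$ in increasing order of $r_j$. Put $j_m=J$ and $A_k=\{j_k,\dots,j_m\}$. Let $g_k=r_{j_k}-r_{j_{k-1}}$ for $k<m$, with $r_{j_0}=0$, and let $g_m=r_J$. The definition of $\Phi$ reads
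\[
s_{j_l}=\sum_{k\le\min(l,m-1)}\Big(1-\frac{x_{j_l}}{x(A_k)}\Big)g_k+\one\{l=m\}\,g_m .
\]
These are exactly the budgets for which elimination removes $j_1,\dots,j_{m-1}$ after stages of lengths $g_1,\dots,g_{m-1}$, and leaves the winner with $g_m$. Ties occur only on finitely many hyperplanes. This proves the first claim.

On the region with a fixed ordering, $r\mapsto g$ has unit Jacobian. The map $g\mapsto s$ is triangular, with determinant
\[
\prod_{k<m}\frac{x(A_{k+1})}{x(A_k)}=x_J .
\]
Moreover $\sum_js_j=\sum_{k<m}(m-k)g_k+g_m=\sum_jr_j$. So the density $x_Je^{-\sum_jr_j}$ is carried to $e^{-\sum_js_j}$.
\end{proof}

Let $V$ and $V'$ be the timers before and after a slot, and suppose $V$ is uniform. By Lemma \ref{lem:inv}, $J$ has law $x$ and $U$ is an independent uniform vector. The pair $(J,\one-U)$ has the same law as $(J,U)$. Hence
\begin{equation}\label{eq:mirror}
(\one-V'_I,\,J,\,\one-U)\ \text{ has the same law as }\ (V_I,\,J,\,U).
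\end{equation}
The timers outside $I$ are unchanged and independent of $V_I$. By induction, the timers are independent and uniform before every slot, and $i$ is chosen with probability $x_i(t)$. The left inequality in (\ref{eq:window}) follows from the union bound.

\begin{lemma}\label{lem:one}
Fix a slot, $i\in I$, $c\in(0,1)$ and $\theta>-1$ with $\theta\neq0$. Put
\[
\ell=\frac{x_i}{1+\theta},\qquad b=c+\ell(1-c),\qquad G_c=\{J=i\}\cup\{U_i<c\}.
\]
Let $E=\{V_i\le b\}\setminus G_c$ if $\theta>0$, and $E=\{V_i>b\}\cap G_c$ if $\theta<0$. Then
\[
\PP(E)\le\frac{C_1\sigma^4\ell}{c^3|\theta|^3}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a threshold for $G_c$.} Run elimination with the budget of $i$ replaced by $\infty$. Let $\mathcal A(z)$ be the set of other elements that remain at time $-\ln z$. It is empty after the run ends. Define
\[
m(z)=x_i+x(\mathcal A(z)),\qquad
\varphi(u)=\exp\Big(-\int_u^1\Big(1-\frac{x_i}{m(z)}\Big)\frac{dz}z\Big),\qquad
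K(u)=\frac{m(u)}{\varphi(u)} .
\]
These are independent of $V_i$, and $u\le\varphi(u)\le1$.

By time $-\ln u$, element $i$ has spent $-\ln\varphi(u)$. The true run agrees with the modified run until the true budget of $i$ is exhausted. Hence $G_u=\{V_i<\varphi(u)\}$ almost surely. Therefore $\PP(E)\le\E(b-\varphi(c))^+$ if $\theta>0$, and $\PP(E)\le\E(\varphi(c)-b)^+$ if $\theta<0$.

The derivative of $\varphi(u)/u$ is $-x_i/(u^2K(u))$ almost everywhere. So $\varphi(c)=c+x_ic\int_c^1K(u)^{-1}u^{-2}du$. Since $c\int_c^1u^{-2}du=1-c$, we obtain
\begin{equation}\label{eq:linear}
b-\varphi(c)=\ell c\int_c^1\frac{K(u)-1-\theta}{K(u)}\,\frac{du}{u^2}.
\end{equation}

\emph{Step 2: a change of measure.} Let $\tilde\E$ denote expectation when instead $\mathcal A(z)=\{j\ne i:Z_j<z\}$, with the $Z_j$ independent and uniform on $(0,1)$. The quantities $m,\varphi,K$ are the same functions of the path $\mathcal A$. Let $F\ge0$ be a function of $(\mathcal A(z))_{u\le z\le1}$.

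On $G_u$ we have $\mathcal A(z)=\{j\ne i:\ j=J\text{ or }U_j<z\}$ for $z\ge u$. Conditioning on $J$ and using Lemma \ref{lem:inv},
\[
\E[\varphi(u)F]=\E[F\one_{G_u}]
=x_i\,\tilde\E F+\sum_{j\ne i}x_j\,u\,\tilde\E[F\mid Z_j<u]
=\tilde\E[m(u)F].
\]
Replacing $F$ by $F/\varphi(u)$ gives
\begin{equation}\label{eq:change}
\E F=\tilde\E[K(u)F].
\end{equation}

\emph{Step 3: a martingale bound.} Work under $\tilde\E$, in the time variable $r=-\ln u$. Each member of $\mathcal A$ leaves at rate one, so $m$ has drift $-(m-x_i)$. The process $1/\varphi$ is continuous, with derivative $(1-x_i/m)/\varphi$. The two drifts cancel in the product $K=m/\varphi$. As $K\le1/u$, it is a martingale, and it starts at $1$.

It has finite variation, and its jump when $j$ leaves has size $x_j/\varphi(Z_j)\le x_j/Z_j$. Its quadratic variation up to time $-\ln u$ is thus at most $Q=\sum_{j\ne i}x_j^2Z_j^{-2}\one\{Z_j\ge u\}$. By independence,
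\[
\tilde\E Q^2\le\Big(\frac{\sum_jx_j^2}{u}\Big)^2+\frac{\sum_jx_j^4}{3u^3}\le\frac{2\sigma^4}{u^3}.
\]
For a c\`adl\`ag martingale started at $0$, the Burkholder--Davis--Gundy inequality \cite{Protter} bounds the fourth moment by an absolute constant times the second moment of the quadratic variation. Hence $\tilde\E(K(u)-1)^4\le C_1\sigma^4/u^3$.

\emph{Step 4: conclusion.} For real $a$ we have $(a-|\theta|)^+\le a^4/|\theta|^3$. If $\theta>0$, then (\ref{eq:linear}) and (\ref{eq:change}) give
\[
\E(b-\varphi(c))^+\le\ell c\int_c^1\tilde\E\big(K(u)-1-\theta\big)^+\frac{du}{u^2}\le\frac{C_1\sigma^4\ell}{c^3\theta^3}.
\]
If $\theta<0$, the same calculation bounds $\E(\varphi(c)-b)^+$, with $(1-K(u)-|\theta|)^+$ in the integrand.
\end{proof}

\emph{Crossing events.} Write $\bar u=\min(u,1-u)$. Consider a slot with $x_i>0$ and two thresholds $0<\beta'<\beta<1$. Put
\[
\ell=\beta-\beta',\qquad\theta=\frac{x_i}{\ell}-1,\qquad c=\frac{\beta'}{1-\ell}\in(\beta',\beta).
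\]
Then $\beta=c+\ell(1-c)$ and $1-\beta'=(1-c)+\ell c$. Let $G'_c=\{J=i\}\cup\{U_i>c\}$, and define
\begin{align*}
E&=\{V_i\le\beta\}\setminus G_c,& E'&=\{V_i'>\beta'\}\setminus G'_c &&\text{if }\theta>0,\\
E&=\{V_i>\beta\}\cap G_c,& E'&=\{V_i'\le\beta'\}\cap G'_c &&\text{if }\theta<0.
\end{align*}
Apply Lemma \ref{lem:one} at $c$, and apply it at $1-c$ through (\ref{eq:mirror}). This gives
\begin{equation}\label{eq:cross}
\PP(E)+\PP(E')\le\frac{2C_1\sigma^4\ell}{\bar c^{\,3}|\theta|^3}.
\end{equation}
When $J\ne i$, exactly one of $G_c,G_c'$ occurs almost surely. When $J=i$, both occur. Hence, if neither $E$ nor $E'$ occurs:
\begin{itemize}
\item[(a)] For $\theta>0$: if $J\ne i$ and $V_i\le\beta$, then $V_i'\le\beta'$.
\item[(b)] For $\theta<0$: if $J=i$, then $V_i'>\beta'$. If $V_i>\beta$, then $J\ne i$ and $V_i'>\beta'$.
\end{itemize}

Now fix $i$ and $W$. Let $a_1,\dots,a_k$ be the positive masses of $i$ in $W$, in order. Each is at most $\sigma$, and the timer of $i$ does not change in the other slots. Let $N$ be the number of times $i$ is chosen in $W$.

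For a function $\omega>-1$ and a starting value $\beta_0$, define decreasing thresholds by
\begin{equation}\label{eq:barrier}
\int_{\beta_h}^{\beta_{h-1}}(1+\omega(u))\,du=a_h,\qquad h=1,\dots,k.
\end{equation}
In the slot of $a_h$, use $(\beta,\beta')=(\beta_{h-1},\beta_h)$. The corresponding $\theta$ is the average of $\omega$ on $[\beta_h,\beta_{h-1}]$.

\begin{lemma}\label{lem:sum}
Let $\gamma>0$. Suppose the thresholds lie in $(0,1)$, and that on their range $\omega$ has constant sign and $|\omega(u)|\ge\gamma\bar u^{-3/4}$. Suppose also that $\bar u$ varies by a factor of at most $2$ on each $[\beta_h,\beta_{h-1}]$. Then the expected total number of events $E,E'$ that occur in $W$ is at most $C_2\sigma^4/\gamma^3$.
\end{lemma}

\begin{proof}
In each slot $|\theta|\ge\gamma(2\bar c)^{-3/4}$. Therefore
\[
\frac{\ell}{\bar c^{\,3}|\theta|^3}\le\frac{2^{9/4}\ell\,\bar c^{\,-3/4}}{\gamma^3}\le\frac8{\gamma^3}\int_{\beta_h}^{\beta_{h-1}}\bar u^{-3/4}du .
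\]
The intervals do not overlap, and $\int_0^1\bar u^{-3/4}du<7$. Summing (\ref{eq:cross}) proves the claim with $C_2=112C_1$.
\end{proof}

\emph{Long windows.} Suppose $y\ge1+23\gamma$, and put $\varepsilon=\sigma^4/\gamma^3$. We claim that
\begin{equation}\label{eq:long}
\PP(N=0)\le(C_2+2)\,\varepsilon .
\end{equation}
We may assume $\varepsilon<1/2$. Take
\[
\omega(u)=\gamma\bar u^{-3/4}+(2\sigma/\bar u)^{4/3},\qquad\beta_0=1-\varepsilon .
\]
The integral of $\omega$ diverges at $0$, so (\ref{eq:barrier}) defines positive thresholds. Since $1+\omega\ge2\sigma/\bar u$ and $a_h\le\sigma$, the integral of $1/\bar u$ over each step is at most $1/2$. So $\bar u$ varies there by a factor of at most $e^{1/2}$, and Lemma \ref{lem:sum} applies. Also,
\[
\int_\varepsilon^{1-\varepsilon}(1+\omega)\,du\le1+7\gamma+6(2\sigma)^{4/3}\varepsilon^{-1/3}\le1+23\gamma ,
\]
so $\beta_k\le\varepsilon$.

If $N=0$, then by (a) the timer starts above $1-\varepsilon$, or it ends at most $\varepsilon$, or some crossing event occurs. The timer is uniform at both ends of $W$. This proves (\ref{eq:long}).

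\emph{Short windows.} Suppose $\gamma\ge\sigma$ and $y\le1-15\gamma$. We claim that
\begin{equation}\label{eq:short}
\PP(N=0)\le1-y+C_2\sigma^4/\gamma^3 .
\end{equation}
Take $\omega(u)=-\gamma\bar u^{-3/4}$ on $[4\gamma,1-4\gamma]$, and $\beta_0=1-4\gamma$. On this interval $|\omega|\le1/2$, and the integral of $1+\omega$ is at least $1-15\gamma\ge y$. So all thresholds lie in the interval. Each step has length at most $2\sigma\le2\gamma$, while $\bar u\ge4\gamma$. Hence Lemma \ref{lem:sum} applies.

Consider two consecutive slots $s<t$ of $W$ in which $i$ is chosen. By (b), one of the following occurs: $E'$ in slot $s$, $E$ or $E'$ in a slot strictly between, or $E$ in slot $t$. Different consecutive pairs use different events. Thus $\E(N-1)^+\le C_2\sigma^4/\gamma^3$. Since $\E N=y$ and $\one\{N=0\}=1-N+(N-1)^+$, we obtain (\ref{eq:short}).

\emph{Completing the proof.} If $|1-y|\ge23\sigma$, apply (\ref{eq:long}) or (\ref{eq:short}) with $\gamma=|1-y|/23$.

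If $|1-y|<23\sigma$, it suffices to show $\PP(N=0)=O(\sigma)$. This is trivial for $\sigma\ge1/24$. Otherwise an initial part of $W$ has mass in $[1-24\sigma,1-23\sigma]$. Applying (\ref{eq:short}) to that part with $\gamma=\sigma$ gives $\PP(N=0)\le(24+C_2)\sigma$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

The squared masses of the dummies sum to at most $1/n\le\kappa$. So Theorem \ref{th:window} applies with $\sigma^2=2\kappa$. Let $f(y)$ denote the right side of (\ref{eq:window}).

The event $X_i(t)\ge k$ requires that $i$ has had at least $k$ ON slots and was chosen in none of the last $k$. These slots span a fixed window of mass $k\Delta_i$. Hence
\[
\E X_i(t)\le\sum_{k\ge1}\big[(1-k\Delta_i)^++f(k\Delta_i)\big].
\]
The first terms sum to at most $1/(2\Delta_i)$. The function $f$ is unimodal, with maximum $C_0\sigma$ and integral $C_0\sigma^2$ over the real line. Since $\Delta_i\le\sigma$,
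\begin{equation}\label{eq:sum}
\sum_{k\ge1}\big[(1-k\Delta_i)^++f(k\Delta_i)\big]
\le\frac1{2\Delta_i}+C_0\sigma+\frac{C_0\sigma^2}{\Delta_i}
\le\frac{1+8C_0\kappa}{2\Delta_i}.
\end{equation}
Take $C=8C_0+2$. The remaining claims follow from Theorem \ref{th:lower} and (\ref{eq:unres}), which gives $\LL-\frac12\sum_iw_i=\sum_{i<j}\sqrt{w_iw_j}$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

By symmetry and convexity, $\Delta_i=1/d$. So $\kappa=1/d$ and $\LL=nd/2$. We use a random regrouping, in the spirit of the lower bound in \cite{CW}.

In the first phase, split the sensors into two groups of size $d$, and switch each ON for $d$ slots in turn. Afterwards, for $0\le m\le d$, at least $2(d-m)$ sensors have age at least $m$. In the second phase, split the sensors uniformly at random into two new groups of size $d$, and switch each ON for $d/2$ slots in turn.

Fix one new group, and let $Y_k$ be the number of its members with final age at least $k$. For $k\le d/2$ we have $Y_k\ge d-k$. For $k=d/2+m$ with $0\le m\le d$, we have $Y_k\ge(H_m-d/2)^+$, where $H_m$ counts the members whose age was at least $m$ after the first phase.

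The variable $H_m$ stochastically dominates a hypergeometric variable with population $2d$, with $2(d-m)$ marked items and $d$ draws. Jensen's inequality gives $\E Y_k\ge(d-k)^+$.

For $m=d/2+\lfloor\sqrt d\rfloor$, this hypergeometric variable has mean at least $d/2-\sqrt d$ and variance $(1+o(1))d/8$. By the central limit theorem for hypergeometric laws, $\E Y_{d+\lfloor\sqrt d\rfloor}\ge c_0\sqrt d$ for some absolute $c_0>0$ and all large $d$. As $Y_k$ is nonincreasing, the same bound holds for $d\le k\le d+\lfloor\sqrt d\rfloor$.

The expected total age of the group is therefore $\sum_{k\ge1}\E Y_k\ge d(d-1)/2+c_0d$. Add the two groups and use (\ref{eq:freeze}). \qed

\subsection{Proof of Theorem \ref{th:partial}}\label{app:partial}

\emph{Upper bound.} Independently in each slot, schedule $i\in n^-$ with probability $\sqrt{w_i}/B$. With the remaining probability $q=B^+/B$, run one step of $\pi^+$ for the unrestricted system formed by $n^+$. Let $\Delta_i$ and $\kappa$ refer to that system.

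For $i\in n^-$, a geometric series gives $\E X_i(t)\le B/\sqrt{w_i}$. These sensors contribute at most $BB^-$.

For $i\in n^+$, let $L_k$ count how many of its last $k$ ON slots were given to $\pi^+$. Then $L_k$ is binomial with parameters $k$ and $q$, so $\sum_{k\ge1}\PP(L_k=m)\le1/q$ for every $m\ge0$. Condition on which slots are given to $\pi^+$, apply Theorem \ref{th:window}, and use (\ref{eq:sum}):
\[
\E X_i(t)\le\frac1q\Big(1+\frac{1+8C_0\kappa}{2\Delta_i}\Big).
\]
By (\ref{eq:unres}), these sensors contribute at most $q^{-1}\big[(B^+)^2+C\sum_{i\in n^+}w_i\big]$. Adding the two contributions gives the upper bound.

\emph{Lower bound.} Keep $n^+$ always ON. Switch each sensor of $n^-$ ON independently with probability $p\in(0,1)$ in each slot. The actions are independent of these channels, so we may condition on all actions. Let $a_i(t)$ indicate that $i$ is scheduled, and let $A_i=\sum_{t\le T}a_i(t)$. Put $\lambda=-\ln(1-p)\ge p$.

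For $i\in n^+$, (\ref{eq:runs}) bounds the average age below by $T/(2(A_i+1))-1/2$.

For $i\in n^-$, let $z(t)$ be one plus the conditional mean of $X_i(t)$. Then $z(1)=1$, $z(T)\le T$, and $z(t+1)=(1-pa_i(t))z(t)+p$. Hence
\[
\ln\frac{z(t+1)}{z(t)}=-\lambda a_i(t)-\ln\Big(1-\frac p{z(t+1)}\Big)\ge-\lambda a_i(t)+\frac p{z(t+1)} .
\]
Summing gives $\sum_{t\le T}1/z(t)\le(\lambda/p)A_i+e_T$, where $e_T=1+(\ln T)/p$. By convexity, the average age of $i$ is at least $T/((\lambda/p)A_i+e_T)-1$.

Since $\sum_iA_i\le T$, Cauchy--Schwarz and (\ref{eq:freeze}) give
\[
R^\pi\ge\frac{B^2\,T}{(\lambda/p)T+ne_T}-\sum_iw_i .
\]
Let $T\to\infty$ and then $p\to0$.

The last assertion follows from $\sum_{i\in n^+}w_i\le\sqrt2\,B^+\max_i\sqrt{w_i}$ and $\sum_iw_i\le\sqrt2\,B\max_i\sqrt{w_i}$. \qed

\end{document}
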